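\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\SD}{SD}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\bH}{{\overline H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Shuffle Model against a Constant-Fraction Dishonest Majority}
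\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beimel, Haitner, Nissim, and Stemmer [TCC 2020] showed that two rounds of the shuffle model suffice for every differentially private computation if a majority of the parties is honest, and began the study of what is possible without this assumption. Once half of the parties may collude, general secure computation is impossible. The known protocols for answering $K$ counting queries, or for learning a class of $K$ concepts, then use about $\sqrt K$ parties.

We show that the exponent of $K$ does not jump at one half. For all $\alpha,\gamma>0$ there is a constant $\eta>0$ such that any $K$ counting queries over any finite domain $\calX$ can be answered with error $\alpha$, in a constant number of rounds, by $n=K^{\gamma}\cdot\poly(\log K,\log|\calX|)$ parties, with information-theoretic differential privacy against semi-honest coalitions of size $(1/2+\eta)n$. The same holds for agnostic learning. Conversely, against such coalitions every protocol needs $2^{\Omega(\eta d)}$ parties to learn $d$-bit parities, with any number of rounds, even without noise and under the uniform distribution. Hence parities can be learned by $2^{o(d)}$ parties exactly when the coalition size is at most $(1/2+o(1))n$.
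\end{abstract}

\medskip
\noindent{\bf Keywords:} Shuffle model, Differential privacy, Dishonest majority, Private learning

\section{Introduction}

In the shuffle model of differential privacy~\cite{Prochlo,EFMRTT,CSUZZ}, each of $n$ parties holds one record, and the parties communicate through a channel that hides who sent which message. The aim is to approach the accuracy of a trusted curator without trusting anyone with the data. How well this can be done depends on the number of rounds, and on the number $t$ of parties that may pool their views.

Two regimes are well understood. For $t<n/2$, Beimel, Haitner, Nissim, and Stemmer~\cite{BHNS} showed that two rounds suffice to emulate a curator. In particular, $O(d)$ parties can agnostically learn parities over $d$ bits~\cite{KLNRS}, and $\poly(\log K,\log|\calX|)$ parties can answer $K$ counting queries over a domain $\calX$~\cite{BLR}. For one round and large coalitions, Cheu and Ullman~\cite{CU} showed that agnostic parity learning needs $\Omega(2^{d/2})$ parties. This is about what it costs to compute a separate noisy sum for each of the $K=2^d$ hypotheses.

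Much less is known about several rounds with $t\geq n/2$. Beimel et al.\ gave protocols for two specific problems in this regime. Their general construction does not extend to it, since even the OR of the parties' bits cannot be securely computed against $\lceil n/2\rceil$ parties~\cite{CK}. To our knowledge, nothing better than separate noisy sums was known for a general class of queries or concepts. It is natural to guess that the cost jumps from $\poly(\log K)$ to $K^{\Omega(1)}$ as soon as the honest majority is lost.

\subsection{Our results}

We show that this guess is false, and that the exponent of $K$ tends to zero with the fraction by which the coalition exceeds one half. All our results are information-theoretic and concern semi-honest parties.

\medskip\noindent{\bf Query release against a dishonest majority.}
Given queries $q_1,\dots,q_K:\calX\to\{0,1\}$, a protocol \emph{answers them with error $\alpha$} if the analyzer outputs, for every $k$, a number within $\alpha$ of $\frac1n\sum_i q_k(x_i)$.

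\begin{theorem}\label{thm:main}
For all $\alpha,\gamma\in(0,1]$ there is $\eta=\Omega(\alpha^8\gamma^{18})$ such that the following holds. Let $q_1,\dots,q_K$ be $K\ge2$ queries over a finite domain $\calX$, let $\eps,\delta\in(0,1)$, and let
$$n\;\geq\; K^{\gamma}\cdot\poly\left(\log K,\ \log|\calX|,\ \tfrac1\alpha,\ \tfrac1\gamma,\ \tfrac1\eps,\ \log\tfrac2\delta\right).$$
There is an $n$-party shuffle protocol with $O(\alpha^{-3}\gamma^{-7})$ rounds that is $(\eps,\delta)$-differentially private against coalitions of size $(1/2+\eta)n$ and, on every input, answers the queries with error $\alpha$ with probability at least $1-\delta$. The polynomial and the hidden constants are absolute.
\end{theorem}

Neither $\eta$ nor the number of rounds depends on $K$, $\calX$, $\eps$, or $\delta$. Applying the theorem to the queries ``concept $c$ errs on this example'', and using uniform convergence, gives a learner.

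\begin{corollary}\label{cor:learning}
With the same bounds, every class of $K$ concepts over $\calX$ can be properly and agnostically learned with excess error $\alpha$, privately against coalitions of size $(1/2+\eta)n$.
\end{corollary}

The choice $\gamma=1/\log K$ gives polylogarithmically many parties and rounds, with $\eta=1/\poly(\log K)$ for constant $\alpha$.

\medskip\noindent{\bf A lower bound for any number of rounds.}
A protocol \emph{learns parities under the uniform distribution} if for every $c\in\FF_2^d$, when the parties hold independent examples $(z,\langle c,z\rangle)$ with uniform $z$, the analyzer outputs a hypothesis of error at most $1/4$ with probability at least $3/4$. The hypothesis need not be a parity.

\begin{theorem}\label{thm:lower}
Let $d\geq6$, let $t=(1/2+\eta)n\leq n-1$ with $\eta>0$, and let $\delta\leq1/(16n)$. If an $n$-party shuffle protocol is $(1,\delta)$-differentially private against coalitions of size $t$ and learns parities under the uniform distribution, then $n\geq 2^{\eta d/4}/50$. This holds for any number of rounds and messages.
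\end{theorem}

Thus, for constant error, the number of parties needed to learn parities against coalitions of size $(1/2+\eta)n$ lies between
$$2^{\Omega(\eta d)}\qquad\text{and}\qquad 2^{O(\eta^{1/18}d)}\cdot\poly(d).$$
In one round, $2^{\Omega(d)}$ parties are needed already for $t=\lceil n/2\rceil$ (Remark~\ref{rem:oneround}).

\medskip\noindent{\bf From two-party protocols to shuffle protocols.}
Every set $H$ of parties turns an $n$-party protocol into a two-party protocol between $H$ and its complement. Section~\ref{sec:gluing} proves a converse. Two-party protocols chosen separately for all $H$ can be run simultaneously, each side learning only its own transcript, provided that they are compatible with inclusion between sets. This reduces Theorem~\ref{thm:main} to a problem about two parties, Alice and Bob, who hold vectors $u$ and $v$ of noisy counts. They must compute a function of $u+v$ in $R$ rounds. Privacy must hold for the transcripts on \emph{all} the inputs $(u+\Delta,v-\Delta)$ with $\|\Delta\|_\infty=O(R\eta)$, taken together.

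\medskip\noindent{\bf A two-party protocol that tolerates shifts.}
Alice could send a synthetic database for her counts. But a shift $\Delta$ of constant size can steer the usual constructions to exponentially many different databases, and these need not be jointly private. In Section~\ref{sec:release} we only fit synthetic data to $u+v$, which does not depend on $\Delta$. To do so, Alice and Bob look for a partition of $\calX$ into cells, in each of which Alice's records look like a random sample of all the records. Finding it takes a number of steps that is independent of $K$ and $\calX$, and only these steps cause the executions to branch.

\medskip\noindent{\bf What is left open.}
Theorem~\ref{thm:main} is about the number of parties and rounds. The communication and computation of our protocol are finite but enormous, and we make no claim of efficiency. We also do not determine the right power of $\eta$ in the exponent.

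\subsection{Other related work}

One-round lower bounds against large coalitions were proved by Balcer et al.~\cite{BCJM}, Cheu and Ullman~\cite{CU}, and Nissim and Yan~\cite{NY}. The last work treats noise-free parities in the distribution-free setting. Our lower bound uses the single-party estimate underlying~\cite{CU}, together with a cut-and-paste inequality in the spirit of~\cite{BJKS}. Chen et al.~\cite{CGKM} proved one-round bounds that depend on the number of messages. Asi et al.~\cite{AFNNTZ} showed that selecting among $K$ candidates by adaptively chosen noisy sums needs $\Omega(\sqrt K)$ samples. Bitansky et al.~\cite{BEGI} showed that one round emulates a curator when no party colludes with the analyzer.

Splitting the parties into two sides is the classical way to prove impossibility without an honest majority~\cite{CK}, and the two-party bounds of McGregor et al.~\cite{MMPRTV} show that differential privacy has a price there. Chor and Ishai~\cite{CI} showed that looking at each split separately does not characterize private computation. The idea of revealing only a residual function to a large coalition comes from Beimel et al.~\cite{NIMPC} and Halevi et al.~\cite{HIKR}. Our Lemma~\ref{lem:classes} gives a guarantee of this kind. The group behind it is related to Zielonka's asynchronous automata~\cite{Zielonka} and to the retractable groups of~\cite{ABO}.

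Section~\ref{sec:release} uses several known ideas: nets of small databases~\cite{BLR}, Occam's razor on nested random samples~\cite{BEHW,Clarkson}, the potential argument for regularity and multicalibration~\cite{TTV,HKRR}, and exponentially distributed thresholds, as in the sparse vector technique~\cite{DNRRV} and in low-diameter decompositions~\cite{LS}.

\section{Preliminaries}

For $H\subseteq[n]$ we write $\bH=[n]\setminus H$, and $y_H$ for the restriction of a tuple $y$ to $H$. Statistical distance is denoted by $\SD$.

\subsection{The communication model}

We use the model of~\cite{BHNS}. Party $P_i$ holds $x_i\in\calX$, and everyone sees a public random string. In each round the parties submit messages, and the shuffle publishes all of them in random order. The analyzer computes the output from the public information. The \emph{view} of a coalition consists of the public information and its members' inputs and random coins.\footnote{For convenience we let the coins have arbitrary distributions. In our protocol they only select among finitely many behaviors, so random bits approximate them to within any statistical distance.}

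In the \emph{addition model}, each party submits in each round an element of a finite abelian group, and only the sum is published.

\begin{theorem}[Ishai et al.~\cite{IKOS}; see also {\cite[Appendix B]{BHNS}}]\label{thm:IKOS}
For every finite abelian group and every $\sigma>0$ there is a one-round shuffle protocol that publishes the sum of the parties' elements. The view of any coalition can be simulated from its own elements and the sum, to within statistical distance $\sigma$.
\end{theorem}

So a protocol in the addition model can be run in the shuffle model, with the same number of rounds and an arbitrarily small simulation error.

\subsection{Differentially private protocols}

Two distributions are \emph{$(\eps,\delta)$-close} if the probability of any event under either one is at most $e^\eps$ times its probability under the other, plus $\delta$.

\begin{definition}[\cite{DMNS,BHNS}]
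A protocol is \emph{$(\eps,\delta)$-differentially private against coalitions of size $t$} if for every coalition $\calC$ of at most $t$ parties, and all inputs $x,x'$ that differ only in the record of one party outside $\calC$, the views of $\calC$ on $x$ and $x'$ are $(\eps,\delta)$-close.
\end{definition}

For an integer $t\leq n-1$ it suffices to check coalitions of size exactly $t$. We use the binomial mechanism together with basic adaptive composition.

\begin{theorem}[\cite{DKMMN}]\label{thm:binomial}
There is a constant $c_0$ such that for $\eps,\delta\in(0,1)$ and $h\geq c_0(M/\eps)^2\ln(2M/\delta)$, answering $M$ adaptively chosen Boolean counting queries, each with independent $\mathrm{Binomial}(h,1/2)$ noise added to the count, is $(\eps,\delta)$-differentially private.
\end{theorem}

\section{From Two-Party Protocols to Shuffle Protocols}\label{sec:gluing}

In this section $P_i$ holds an element $y_i$ of a finite set. We describe a deterministic two-party protocol between each set $H$ and its complement, with simultaneous messages.

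\begin{definition}[Cut family]
An $R$-round \emph{cut family} specifies a message $\mu_H^r(y)$ for every $H\subseteq[n]$, round $r\in[R]$, and input $y$. Writing $\tau_H^r(y)=(\mu_H^j(y),\mu_\bH^j(y))_{j\leq r}$ for the transcript, we require:
\begin{enumerate}
\item[(C1)] $\mu_H^r(y)$ is determined by $y_H$ and $\tau_H^{r-1}(y)$.
\item[(C2)] If $H\subseteq H'$, then $\mu_{H'}^r(y)$ is determined by $y_\bH$ and $\tau_H^r(y)$.
\end{enumerate}
\end{definition}

By induction on $r$, for $H\subseteq H'$ the whole transcript $\tau^r_{H'}(y)$ is determined by $y_\bH$ and $\tau_H^r(y)$.

We say that a protocol \emph{reveals exactly $f(y)$ to $\bH$} if, for all $y,y'$ that agree on $\bH$, the views of $\bH$ on $y$ and $y'$ are identically distributed when $f(y)=f(y')$, and have disjoint supports otherwise.

\begin{theorem}\label{thm:gluing}
For every $R$-round cut family and every $\sigma>0$ there is an $(R+1)$-round protocol in the addition model with the following properties. Its first round is independent of the inputs, and fails, publicly, with probability at most $\sigma$. Conditioned on no failure, it reveals exactly $\tau_H^R(y)$ to $\bH$, for every $H\neq[n]$.
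\end{theorem}

\subsection{A one-round setup protocol}

Let $\Omega=\Omega_1\times\dots\times\Omega_n$ be finite, and let $\calH$ be the family of nonempty subsets of $[n]$. For each $H\in\calH$ let $\Gamma_H$ be a group of permutations of $\Omega_H=\prod_{i\in H}\Omega_i$. It acts on $\Omega$ by leaving the other coordinates fixed. We want the parties to sample a random product of such permutations, so that $\bH$ cannot tell whether a further element of $\Gamma_H$ was applied at the end.

For $\psi\in\Gamma_H$ define $\hat\psi\in\prod_{A\subseteq\calH}\Sym(\Omega)$ by letting $\hat\psi[A]=\psi$ if $H\in A$, and the identity otherwise. We call $\hat\psi$ a generator of \emph{type} $H$. Let $G$ be the finite group that all of these generate. It acts on $\Omega$ through its coordinate $A=\calH$. Let $G(A)$ be the subgroup generated by the generators with types in $A$, and put
$$G_i=G(\{H: i\notin H\}),\qquad G_{ij}=G(\{H:\{i,j\}\not\subseteq H\}).$$
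Define $\pr_A(g)$ by $\pr_A(g)[A']=g[A\cap A']$. This is a homomorphism that fixes the generators with types in $A$ and maps the others to $1$. We have the following facts.
\begin{enumerate}
\item[(G1)] $\pr_A$ maps $G$ onto $G(A)$ and fixes $G(A)$, and $\pr_A\pr_{A'}=\pr_{A\cap A'}$. Hence $G(A)\cap G(A')=G(A\cap A')$.
\item[(G2)] Generators of disjoint types commute.
\item[(G3)] Elements of $G_i$ do not change the $i$-th coordinate of any point of $\Omega$.
\end{enumerate}
Call $(g_1,\dots,g_n)\in G^n$ \emph{consistent} if $g_ig_j^{-1}\in G_{ij}$ for all $i\neq j$.

\begin{lemma}\label{lem:consistent}
A tuple is consistent if and only if it equals $(h_1g,\dots,h_ng)$ for some $g\in G$ and $h_i\in G_i$.
\end{lemma}

\begin{proof}
Since $G_i,G_j\subseteq G_{ij}$, consistency is preserved by multiplying $g_i$ on the left by an element of $G_i$, and by multiplying all entries on the right by a common element. This gives one direction. For the other, we use these operations to turn a consistent tuple into $(1,\dots,1)$.

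Go over the families $A\subseteq\calH$ in order of size, maintaining $\pr_{A'}(g_i)=1$ for all $i$ and all $A'$ already treated. This holds for $A'=\emptyset$. Let $A$ be the next family, and put $b_i=\pr_A(g_i)$. By (G1),
\begin{equation}\label{eq:kill}
\pr_{A'}(b_i)=\pr_{A\cap A'}(g_i)=1\qquad\text{whenever } A\not\subseteq A'.
\end{equation}
If $A$ splits into two nonempty families $A_1,A_2$ with disjoint unions, then (G2) gives $b_i=\pr_{A_1}(b_i)\pr_{A_2}(b_i)=1$, and there is nothing to do.

Otherwise, any two elements of $U=\bigcup A$ are linked by a chain of overlapping members of $A$. Suppose that $i\neq j$ lie in a common member of $A$. Then $G_{ij}=G(A')$ for a family $A'$ with $A\not\subseteq A'$, so by consistency and \eqref{eq:kill},
$$b_ib_j^{-1}=\pr_A\pr_{A'}(g_ig_j^{-1})=\pr_{A'}(b_ib_j^{-1})=1.$$
Hence all $b_i$ with $i\in U$ equal one element $b$. Replace every $g_i$ by $(bb_i^{-1})\,g_i\,b^{-1}$. This is allowed, since $bb_i^{-1}=1$ for $i\in U$, and $bb_i^{-1}\in G(A)\subseteq G_i$ for $i\notin U$. Now $\pr_A(g_i)=1$ for all $i$, and by \eqref{eq:kill} the families treated earlier are not affected. The last family is $\calH$, and $\pr_\calH$ is the identity.
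\end{proof}

The \emph{setup for $(\Gamma_H)$} is as follows. Number the right cosets of each $G_{ij}$ by distinct elements of $\mathbb Z_{|G|}$. Party $P_i$ chooses $g_i\in G$ uniformly. For every pair $i<j$, the parties compute the sum of the number of $G_{ij}g_i$, submitted by $P_i$, and minus the number of $G_{ij}g_j$, submitted by $P_j$. All the sums vanish exactly when the tuple is consistent, which has positive probability. The parties make enough independent attempts in parallel and keep the first that succeeds. The other attempts are independent of everything that follows, and we omit them from the views.

By Lemma~\ref{lem:consistent} the consistent tuples form a single orbit of $\prod_iG_i\times G$. So we may assume that $g_i=h_ig$, where $g\in G$ and the $h_i\in G_i$ are uniform and independent. This has two consequences.
\begin{enumerate}
\item[(S1)] $P_i$ can compute $(g\omega)_i=(g_i\omega)_i$ for every $\omega\in\Omega$, by (G3).
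\item[(S2)] For $\psi\in\Gamma_H$, the pairs $(g,(g_j)_{j\notin H})$ and $(\hat\psi g,(g_j)_{j\notin H})$ are identically distributed, since $\hat\psi\in G_j$ for $j\notin H$.
\end{enumerate}

\subsection{Revealing equivalence classes}

A \emph{congruence} on $\Omega$ consists of an equivalence relation $\sim_H$ on each $\Omega_H$, such that $a\sim_Ha'$ implies $(a,c)\sim_{H'}(a',c)$ for all $H'\supseteq H$ and $c\in\Omega_{H'\setminus H}$.

\begin{lemma}\label{lem:classes}
For every congruence there is a protocol, consisting of setups and one deterministic round of addition, that on input $z\in\Omega$ reveals to $\bH$ exactly the $\sim_H$-class of $z_H$, for every $H\neq[n]$.
\end{lemma}

\begin{proof}
Let $\Gamma_H$ consist of all permutations of $\Omega_H$ that preserve each class. Run the setup for these groups, and let $g$ be as above.

In addition, for each $\omega\in\Omega$ run an independent setup on $(\FF_2^n)^n$, in which the group of $H$ is $\mathrm{GL}(\FF_2^H)$. This group acts by replacing the vectors indexed by $H$ with invertible linear combinations of them. Applying the sampled element to the standard basis gives a basis $(b_1^\omega,\dots,b_n^\omega)$ of $\FF_2^n$, and $P_i$ knows $b_i^\omega$ by (S1).

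In the round of addition, for each $\omega$, party $P_i$ submits $b_i^\omega$ if $(g\omega)_i\neq z_i$, and $0$ otherwise. By linear independence, the sum is zero for exactly one point, namely $\omega^*=g^{-1}z$.

Fix $H\neq[n]$, which we may assume is nonempty. Given its own inputs and setup data, the view of $\bH$ is determined by the sums $\sum_{i\in I(\omega)}b_i^\omega$, where $I(\omega)=\{i\in H:(g\omega)_i\neq z_i\}$. By (S2), conditioned on this data and on $g$, the distribution of $(b_i^\omega)_{i\in H}$ is invariant under $\mathrm{GL}(\FF_2^H)$. This group is transitive on the nonzero linear combinations, so the sum has the same distribution for all nonempty $I(\omega)$. The view can therefore be sampled from
$$z_\bH,\qquad (g_j)_{j\notin H},\qquad \{\omega:(g\omega)_H=z_H\}.$$
If $z'_H\sim_Hz_H$, then $z'_H=\psi z_H$ for some $\psi\in\Gamma_H$. The last set is the same for $(\hat\psi g,z')$ as for $(g,z)$, so by (S2) the views are identically distributed.

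Conversely, suppose that $(g,z)$ and $(g',z')$ give $\bH$ the same view. Then $g'g^{-1}\in\bigcap_{j\notin H}G_j$, and by (G1) this is a product of generators whose types are subsets of $H$. Each of them preserves the $\sim_H$-classes, because we have a congruence. The point $\omega^*$ is the same in both executions, so $z'=g'g^{-1}z$, and $z'_H\sim_Hz_H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gluing}]
We apply Lemma~\ref{lem:classes} $R$ times. The congruences are fixed in advance, so all the setups take place in the first round. We show by induction that the first $r$ applications reveal exactly $\tau_H^r(y)$ to $\bH$. For $r=0$ this is trivial.

Let $\Omega_i$ be the set of possible views of $P_i$ in the first $r$ applications. Call a point of $\Omega$ \emph{valid} if it occurs with positive probability on some input. This means that the setup tuples are consistent, that all parties record the same published sums, and that these sums are correct. So validity is a single equation $\sum_i\chi_i(z_i)=0$, for suitable maps $\chi_i$ into an abelian group.

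For $a,a'\in\Omega_H$, let $a\sim_Ha'$ if for every $c\in\Omega_\bH$ the points $(a,c)$ and $(a',c)$ are either both invalid, or both valid with the same value of $\tau_H^{r+1}$. By the observation following the definition of a cut family, this is a congruence. The parties apply Lemma~\ref{lem:classes} to it, with their views as inputs.

We claim that if $(a,c)$ and $(a',c)$ are valid and have the same $\tau_H^{r+1}$ for \emph{one} $c$, then $a\sim_Ha'$. We may assume that $H\neq\emptyset$. By the form of the validity equation, $a$ and $a'$ have the same valid completions. Let $c'$ be one of them. By the induction hypothesis for the coalition $H$, its view determines $\tau_H^r$. So $\tau_H^r$ is the same at all four points $(a,c'),(a,c),(a',c),(a',c')$. By (C1), $\mu_H^{r+1}$ is the same at the first two points and at the last two. It is the same at the middle two by assumption. By (C1) again, $\mu_\bH^{r+1}$ is the same at $(a,c')$ and $(a',c')$. This proves the claim.

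Now let $y,y'$ agree on $\bH$. If they have the same $\tau_H^{r+1}$, couple the first $r$ applications so that $\bH$ has the same view $c$. By the claim the two views of $H$ are equivalent, so by Lemma~\ref{lem:classes} the new views of $\bH$ are identically distributed. Conversely, if some new view of $\bH$ is possible on both inputs, then by the lemma the two views of $H$ are equivalent, and $\tau_H^{r+1}(y)=\tau_H^{r+1}(y')$.
\end{proof}

\subsection{Two-party protocols on sums}

Let $\Phi$ be a finite set and $\LL=(\frac1{2n}\mathbb Z)^\Phi$. Suppose that $y_i\in\LL$ and $\|y_i\|_\infty\leq2/n$, and write $\Sigma_H=\sum_{i\in H}y_i$.

\begin{lemma}\label{lem:sums}
Let $\pi$ be a deterministic $R$-round two-party protocol whose transcript $\pi(u,v)$ determines $F(u+v)$, for all $u,v\in\LL$. Let $n/2\leq t\leq n-2$ and $s=2t-n$. There is an $(R+3)$-round protocol in the addition model that publishes $F(\Sigma_{[n]})$, except with an arbitrarily small probability. The view of any coalition $\bH$ of size $t$ can be sampled from $y_\bH$ and the transcripts
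$$\pi(\Sigma_H+\Delta,\ \Sigma_\bH-\Delta),\qquad\pi(\Sigma_\bH-\Delta,\ \Sigma_H+\Delta),\qquad\text{for all $\Delta\in\LL$ with }\|\Delta\|_\infty\leq 2Rs/n.$$
\end{lemma}

\begin{proof}
We define a cut family with $R+1$ rounds. A \emph{small} set, with $|H|<n-t$, sends $y_H$ in the first round. A \emph{large} set, with $|H|>t$, sends only $F(\Sigma_{[n]})$, in the last round. The remaining sets are \emph{middle} sets, and so are their complements. In round $r\leq R$, a middle set $H$ sends Alice's $r$-th message in the first transcript above and Bob's $r$-th message in the second, for all $\Delta\in\LL$ with
$$\|\Delta\|_\infty\leq\rho_r(H):=\tfrac2n\big((R-r)s+t-|H|\big).$$

For middle sets, (C1) holds because $\rho_j(\bH)\geq\rho_r(H)$ for $j<r$, so $H$ has received all the earlier messages that it needs. For the other sets (C1) is clear, since a large set has received the inputs of its complement.

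For (C2), let $H\subseteq H'$. If both are middle sets, then $\Sigma_{H'}=\Sigma_H+\Sigma_{H'\setminus H}$, where the last term is determined by $y_\bH$ and has norm at most $\rho_r(H)-\rho_r(H')$. So the message of $H'$ is a known part of the message of $H$. If $H$ is a middle set and $H'$ is large, the transcript for $\Delta=0$ determines $F(\Sigma_{[n]})$. The cases in which $H$ is small or large are immediate.

Apply Theorem~\ref{thm:gluing}. Every single party learns $F(\Sigma_{[n]})$, since its complement is large, and $P_1$ publishes this value in one more round. Finally, $\rho_r(H)\leq 2Rs/n$ for all middle sets.
\end{proof}

\section{Query Release against a Dishonest Majority}\label{sec:release}

We now construct the function $F$ and the protocol $\pi$. The parameters are
$$J=\lceil4/\gamma\rceil,\qquad N=K^{1/J},\qquad m=\lceil401J^2/\alpha\rceil,\qquad T=m^3,\qquad R=7TJ,\qquad w=\frac1{4m^5J}.$$

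A \emph{predictor} is a function $p:\calX\to\{0,\frac1m,\dots,1\}$. Its \emph{cells} are the $m+1$ sets $B=p^{-1}(\lambda)$, indexed by their levels $\lambda$. An \emph{update} adds $\pm\frac1m\one_Bq_k$ to $p$, for a cell $B$ and some $k\in[K]$, and truncates the result to $[0,1]$. We only use predictors obtained from $p\equiv0$ by at most $T$ updates. There are at most $(2K(m+1)+1)^T$ of them.

Put $q_0\equiv1$. Let $\Phi$ consist of the functions $\one_Bq_k$, where $B$ is a cell of such a predictor and $0\leq k\leq K$. Thus $\log|\Phi|=O(T\log(Km))$. For $a\in\mathbb R^\Phi$ we write $a_B[k]=a[\one_Bq_k]$. Note that $\calX$ itself is a cell of $p\equiv0$.

\subsection{Fitting synthetic answers in stages}

Let $\ell=\lceil\ln(2K)/w^2\rceil$. Let $\calD\subseteq\mathbb R^K$ be the set of vectors $(\frac1\ell\sum_{z\in Z}q_k(z))_{k\in[K]}$, where $Z$ is a multiset of at most $\ell$ points of $\calX$. Then $|\calD|\leq(|\calX|+1)^\ell$. For every database $x$ and every $B\subseteq\calX$, the vector $(\frac1n\sum_i\one_B(x_i)q_k(x_i))_{k\in[K]}$ is within $w$ of a member of $\calD$ in every coordinate. To see this, sample $\ell$ records, keep those in $B$, and apply Hoeffding's inequality.

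The public randomness specifies sets $\emptyset=Q_0\subseteq Q_1\subseteq\dots\subseteq Q_J=[K]$. For $j=J,\dots,2$, each element of $Q_j$ is put in $Q_{j-1}$ independently with probability $1/N$. For every fixed $V\subseteq[K]$, $j\in[J]$ and $\Lambda\geq6$,
\begin{equation}\label{eq:occam}
\Pr\big[V\cap Q_{j-1}=\emptyset\ \text{ and }\ |V\cap Q_j|\geq N\Lambda\big]\leq2^{-\Lambda}.
\end{equation}
For $j\geq2$ the probability is at most $(1-1/N)^{N\Lambda}$. For $j=1$ this is the Chernoff bound, as $\E|Q_1|=N$.

For $a\in\mathbb R^K$ and $\rho>0$, the sequence $\Fit(a,\rho)=(D_0,\dots,D_J)$ starts with $D_0=0$. The vector $D_j\in\mathbb R^K$ is defined as follows.
\begin{enumerate}
\item Let $E_j=\{k\in Q_j:|a[k]-D_{j-1}[k]|>j\rho\}$.
\item Let $D$ be the first member of $\calD$ with $|D[k]-a[k]|\leq3w$ on $E_j$ and $|D[k]-D_{j-1}[k]|\leq j\rho+3w$ on $Q_j\setminus E_j$. If there is none, put $D_j=D_{j-1}$.
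\item Otherwise, for every $k\in[K]$, let $D_j[k]$ be the number closest to $D_{j-1}[k]$ among those within $j\rho+3w$ of $D[k]$.
\end{enumerate}
To compute $D_j$ from $D_{j-1}$, it is enough to know $a$ on a subset of $Q_j$ that contains $E_j$. Also, for a given $\rho$, the vector $D_j$ lies in a set of size at most $(|\calD|+1)^J$ that does not depend on the public randomness.

\begin{lemma}\label{lem:fit}
If $\|a-D^*\|_\infty\leq3w$ for some $D^*\in\calD$, then $|D_j[k]-a[k]|\leq j\rho+6w$ for all $j$ and all $k\in Q_j$.
\end{lemma}

\begin{proof}
The vector $D^*$ meets the conditions of Step 2, so $D$ exists. For $k\in Q_j\setminus E_j$ we have $D_j[k]=D_{j-1}[k]$, which is within $j\rho$ of $a[k]$. For $k\in E_j$, the number $D_j[k]$ is within $j\rho+3w$ of $D[k]$, which is within $3w$ of $a[k]$.
\end{proof}

Let $\rho_0=80J/m$. For $a\in\LL$, we define $F(a)$ to be the last vector of $\Fit(a_\calX,5\rho_0)$.

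\subsection{A two-party protocol}

Protocol {\sc TwoSides} is described in Figure~\ref{fig:twosides}. Its predictor $p(z)$ is a guess of the chance that a record $z$ belongs to Alice. If the guess is good, then in the cell of level $\lambda$ Alice holds about a $\lambda$ fraction of every count. In that case each side can tell alone which few counts might surprise $\Fit$. If the guess is bad, one side finds a query that improves it.

Each comparison in Step 2(b) has its own public offset $\xi$. Let $A=2J(m+1)K$, which bounds the number of these comparisons in a phase, and let $L=2\ln(2TA)$. An offset is distributed as $\frac{2}{m^2L}\cdot Y$, where $Y$ is a standard exponential variable conditioned on $Y\leq L$. The \emph{history} of a phase is the list of comparisons that ended the previous phases. There is an independent offset for every history and every comparison. Note that
\begin{equation}\label{eq:kappa}
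\kappa_B\geq4/m^2\geq40w\qquad\text{and}\qquad0\leq\xi\leq\kappa_B/2.
\end{equation}

\begin{figure}[htbp]
\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\begin{center}{\bf Protocol {\sc TwoSides}}\end{center}
\small
\textbf{Inputs:} Alice holds $u\in\LL$ and Bob holds $v\in\LL$. We write $a=u+v$.

\medskip
\textbf{Part I.} Start with $p\equiv0$ and $\hat u=\hat v=0$. Run at most $T$ phases of the following form, where $B$ ranges over the cells of $p$ and $\lambda$ is the level of $B$.
\begin{enumerate}
\item Exchange $u_B[0]$ and $v_B[0]$ for all $B$. Put $\kappa_B=\frac4m\left(\max\{a_B[0],0\}+\frac1m\right)$. Let $(D_0^B,\dots,D_J^B)$ denote $\Fit(a_B,4\kappa_B)$.
\item For $j=1,\dots,J$:
\begin{enumerate}
\item Alice flags every pair $(B,k)$ with $k\in Q_j$ and
$$\big|u_B[k]-\lambda D_{j-1}^B[k]\big|>4\lambda(j-1)\kappa_B+2\kappa_B.$$
Bob does the same, with $v$ and $1-\lambda$ in place of $u$ and $\lambda$. They exchange their flags, then exchange their values at all flagged pairs, and compute every $D_j^B$.
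\item Alice scans the pairs $(B,k)$ with $k\in Q_j$ in a fixed order, and stops at the first one with
$$\big|u_B[k]-\lambda D_j^B[k]\big|>4\lambda j\kappa_B+\kappa_B-\xi.$$
She reports it, with $\varsigma=\mathrm{sign}(u_B[k]-\lambda D_j^B[k])$. If she finds none, Bob scans in the same way with $v$ and $1-\lambda$, and reports his pair with $\varsigma=-\mathrm{sign}(v_B[k]-(1-\lambda)D_j^B[k])$. If a pair is reported, update $p$ by $\frac\varsigma m\one_Bq_k$ and end the phase.
\end{enumerate}
\item If nothing was reported, put $\hat u=\sum_B\lambda D_J^B$ and $\hat v=\sum_B(1-\lambda)D_J^B$, and end Part I.
\end{enumerate}

\textbf{Part II.} Let $(D_0,\dots,D_J)$ denote $\Fit(a_\calX,5\rho_0)$. For $j=1,\dots,J$, flag $k\in Q_j$ if
$$\big|u_\calX[k]-\hat u[k]\big|>\rho_0,\quad\text{or}\quad\big|v_\calX[k]-\hat v[k]\big|>\rho_0,\quad\text{or}\quad\big|\hat u[k]+\hat v[k]-D_{j-1}[k]\big|>(5j-2)\rho_0.$$
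Exchange the flags, then the values $u_\calX[k],v_\calX[k]$ for all flagged $k$, and compute $D_j$.

\medskip
\textbf{Output:} $D_J$.
\end{minipage}}
\caption{A two-party protocol for computing $F(u+v)$.}\label{fig:twosides}
\end{center}
\end{figure}

\begin{lemma}\label{lem:correct}
On all inputs, Protocol {\sc TwoSides} computes the vectors $D_j^B$ and $D_j$ correctly, and outputs $F(u+v)$ within $R$ rounds.
\end{lemma}

\begin{proof}
If $(B,k)$ is not flagged in Step 2(a), adding the two inequalities gives $|a_B[k]-D_{j-1}^B[k]|\leq4j\kappa_B$. If $k$ is not flagged in Part II, then $|a_\calX[k]-D_{j-1}[k]|\leq5j\rho_0$. In both cases the flagged set contains $E_j$. The number of rounds is at most $T(4J+1)+2J\leq R$.
\end{proof}

\subsection{The shifted executions depend on few coordinates}

Fix a database $x$ and a set $H\neq[n]$ of records that belong to Alice. Let
$$u^*[\varphi]=\frac1n\sum_{i\in H}\varphi(x_i),\qquad v^*[\varphi]=\frac1n\sum_{i\notin H}\varphi(x_i),\qquad a^*=u^*+v^*.$$
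Fix $u,v\in\LL$ with $\|u-u^*\|_\infty\leq w$ and $\|v-v^*\|_\infty\leq w$. A \emph{shifted execution} is an execution on $(u+\Delta,v-\Delta)$, where $\Delta\in\LL$ and $\|\Delta\|_\infty\leq w$. In such an execution the inputs are within $2w$ of $u^*$ and $v^*$.

All shifted executions have the same sum $a=u+v$. Hence, \emph{for a given predictor, they have the same $\kappa_B$ and $D_j^B$}. Moreover $\|a-a^*\|_\infty\leq2w$, so Lemma~\ref{lem:fit} applies to every $a_B$.

\begin{lemma}\label{lem:progress}
Every shifted execution reaches Step 3, and then $\|\hat u-u^*_\calX\|_\infty$ and $\|\hat v-v^*_\calX\|_\infty$ are at most $72J/m$ (with the norm taken over $k\in[K]$).
\end{lemma}

\begin{proof}
Suppose that Alice reports $(B,k)$ and $\varsigma$. By \eqref{eq:kappa},
$$\varsigma\big(u_B^*[k]-\lambda D_j^B[k]\big)>4\lambda j\kappa_B+\kappa_B/2-2w.$$
By Lemma~\ref{lem:fit}, $|D_j^B[k]-a_B^*[k]|\leq4j\kappa_B+8w$. Therefore
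$$\varsigma\cdot\frac1n\sum_i\big(\one_H(i)-p(x_i)\big)\one_B(x_i)q_k(x_i)\;=\;\varsigma\big(u_B^*[k]-\lambda a_B^*[k]\big)\;\geq\;\frac{\kappa_B}2-10w\;\geq\;\frac{\kappa_B}4.$$
The same holds if Bob reports, since $v^*-(1-\lambda)a^*=-(u^*-\lambda a^*)$.

Consider the potential $\frac1n\sum_i(\one_H(i)-p(x_i))^2$, which truncation to $[0,1]$ cannot increase. Since $2w\le 1/m$, we have $a_B^*[0]\leq m\kappa_B/4$. So the update decreases the potential by at least
$$\frac2m\cdot\frac{\kappa_B}4-\frac{a_B^*[0]}{m^2}\;\geq\;\frac{\kappa_B}{4m}\;\geq\;\frac1{m^3}.$$
The potential starts at $|H|/n<1$. Hence there are fewer than $T$ updates, and Step 3 is reached.

At that point nothing was reported for $j=J$, so $|u_B^*[k]-\lambda D_J^B[k]|\leq(4J+1)\kappa_B+2w\leq6J\kappa_B$ for all $k\in[K]$. Now sum over the cells, using $\sum_B\kappa_B\leq\frac4m\big(1+(m+1)(2w+\frac1m)\big)\leq12/m$. The argument for $\hat v$ is the same.
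\end{proof}

\begin{lemma}\label{lem:reads}
There is an algorithm that, given $u^*$, $v^*$, the public randomness, and query access to the coordinates of $u$ and $v$, outputs the transcripts of all shifted executions. For every $\delta_0\in(0,1)$ and every $u,v$ as above, with probability at least $1-\delta_0$ over the public randomness, it reads at most
$$M=N^2\cdot\poly\big(m,\log K,\log|\calX|,\log(2/\delta_0)\big)$$
coordinates.
\end{lemma}

\begin{proof}
Alice uses her input $u'=u+\Delta$ in two ways. She sends coordinates of it, and she makes comparisons $|u'[\varphi]-c|>\theta$, where $c$ and $\theta$ are determined by the transcript so far. Call a comparison a \emph{sure no} if $|u^*[\varphi]-c|<\theta-2w$, a \emph{sure yes} if $|u^*[\varphi]-c|>\theta+2w$, and \emph{close} otherwise. The same terms apply to Bob.

The algorithm runs all shifted executions. It reads a coordinate when that coordinate is sent or appears in a close comparison. The other outcomes are determined by $u^*$ and $v^*$. So is the sign $\varsigma$ of a report, since its threshold exceeds $2w$. It remains to count the reads.

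\medskip\noindent\emph{The number of histories.}
Condition on the sets $Q_j$. A history determines the predictor, and so it determines the sequence of comparisons in Step 2(b) throughout the phase, over all $j$. Every execution with this history makes a prefix of these comparisons, and none gets past the first sure yes. Define a tree of histories, in which the children of a history correspond to the comparisons, up to and including the first sure yes, that are not sure noes. This tree, cut off at depth $T$, contains every history that occurs.

Suppose first that the variables $Y$ are not conditioned on $Y\leq L$. For a suitable number $z$, a comparison is not a sure no if and only if $Y\geq z$. It is a sure yes if and only if $Y>z+2wm^2L=z+\frac L{2TJ}$. Given the first event, the second has probability at least $\beta=e^{-L/(2TJ)}$. So a history has more than $i$ children with probability at most $(1-\beta)^i$.

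The event that all the variables of one history are at most $L$ has probability at least $1-Ae^{-L}\geq1-\frac\beta{2T}$. Hence, with the actual offsets, for every $i\geq1$ the probability of more than $i$ children is at most
$$\frac{(1-\beta)^i}{1-\beta/(2T)}\leq(1-\beta')^i,\qquad\text{where }\beta'=\beta\Big(1-\frac1{2T}\Big).$$
Different histories have independent offsets. So the tree is dominated by a branching process whose offspring distribution is geometric on $\{1,2,\dots\}$ with parameter $\beta'$. Composing the generating function $z\mapsto\beta'z/(1-(1-\beta')z)$ with itself shows that the size of generation $T$ is geometric, with mean
$$(\beta')^{-T}\leq2e^{L/(2J)}=2(2TA)^{1/J}\leq N\cdot\poly(m).$$
No earlier generation of this process is larger. Thus, with probability at least $1-\delta_0/2$, the tree has at most $W=N\cdot\poly(m)\cdot\log(2/\delta_0)$ nodes. Every close comparison made in Step 2(b) corresponds to a node, so these cause at most $W$ reads. Step 1 causes at most $2(m+1)W$ reads.

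\medskip\noindent\emph{The flags of Part I.}
Fix a history, a cell $B$, and a stage $j$ that is reached by some shifted execution with this history. Let
$$V=\big\{k\in[K]:\ |u_B[k]-\lambda D_{j-1}^B[k]|>4\lambda(j-1)\kappa_B+\kappa_B+w\big\}.$$
Then $V\cap Q_{j-1}=\emptyset$. This is trivial for $j=1$, and for $j>1$ it holds because that execution made no report in stage $j-1$. If Alice's comparison for $(B,k)$ in Step 2(a) is not a sure no, then
$$|u_B[k]-\lambda D_{j-1}^B[k]|\geq4\lambda(j-1)\kappa_B+2\kappa_B-3w,$$
so $k\in V$ by \eqref{eq:kappa}. Thus all the reads caused by her comparisons and flags are for $k\in V\cap Q_j$. Bob has a similar set.

\medskip\noindent\emph{The flags of Part II.}
By Lemma~\ref{lem:progress}, the first two comparisons are sure noes. So $|a_\calX[k]-\hat u[k]-\hat v[k]|\leq2\rho_0$, and every flagged $k$ lies in
$$V=\big\{k\in[K]:\ |a_\calX[k]-D_{j-1}[k]|>5(j-1)\rho_0+\rho_0\big\}.$$
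By Lemma~\ref{lem:fit}, $V\cap Q_{j-1}=\emptyset$.

\medskip\noindent\emph{The total.}
Since $u$ and $v$ are fixed, each set $V$ above is determined by a predictor, a level, a stage, one of three forms, and one of at most $(|\calD|+1)^J$ vectors. All these sets therefore lie in a family that does not depend on the public randomness, and the logarithm of its size is $\poly(m,\log K,\log|\calX|)$. Apply \eqref{eq:occam} and a union bound, with $\Lambda=\poly(m,\log K,\log|\calX|,\log(2/\delta_0))$. With probability at least $1-\delta_0/2$, all the sets $V\cap Q_j$ above have size less than $N\Lambda$. The total number of reads is then $O(WJmN\Lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\eta=w/(4R)=1/(112m^8J^2)=\Omega(\alpha^8\gamma^{18})$, let $t=\lfloor(1/2+\eta)n\rfloor$, and let $\delta_0=\delta/20$. We require
$$n\geq1/\eta,\qquad4|\Phi|e^{-w^2n/2}\leq\delta_0,\qquad n/3\geq c_0(2M/\eps)^2\ln(4M/\delta_0).$$
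Since $N^4\leq K^\gamma$, these hold for $n$ as in the theorem. They imply $n/2\leq t\leq n-2$, $n-t\geq n/3$, and $1/n\leq w/2$.

Party $P_i$ draws a uniform bit $r_{i,\varphi}$ for every $\varphi\in\Phi$ and puts
$$y_i[\varphi]=\tfrac1n\big(\varphi(x_i)+r_{i,\varphi}-\tfrac12\big).$$
The parties run the protocol of Lemma~\ref{lem:sums} for $\pi=$ {\sc TwoSides}, which applies by Lemma~\ref{lem:correct}. They implement the additions by Theorem~\ref{thm:IKOS}. We make both the failure probability and the total simulation error at most $\delta_0$. There are $R+3=O(\alpha^{-3}\gamma^{-7})$ rounds.

\medskip\noindent{\bf Accuracy.}
By Hoeffding's inequality, $\|\Sigma_{[n]}-a^*\|_\infty\leq2w$ except with probability $\delta_0$. In that case Lemma~\ref{lem:fit} bounds the error by $5J\rho_0+8w\leq401J^2/m\leq\alpha$.

\medskip\noindent{\bf Privacy.}
Fix a coalition $\bH$ of size $t$, and inputs $x,x'$ that differ in one record in $H$. Define $u^*$ and $v^*$ from $x$ and $H$, and let $u=\Sigma_H$ and $v=\Sigma_\bH$. Under either input, $u$ and $v$ are within $w$ of $u^*$ and $v^*$, except with probability $\delta_0$.

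Since $2R(2t-n)/n\leq w$, Lemma~\ref{lem:sums} shows that the view can be sampled from the public randomness, the coalition's own data, and the transcripts of the shifted executions, with $H$ playing Alice and with $\bH$ playing Alice. Consider the simulator that draws the public randomness and the coalition's bits, runs the algorithm of Lemma~\ref{lem:reads} for both assignments of roles, and samples the view. It gives up if it needs more than $2M$ coordinates of $u$.

We use this one simulator, with the same $u^*$ and $v^*$, for both $x$ and $x'$. On either input its output is within statistical distance $4\delta_0$ of the real view. The only difference between the two runs is in the coordinates of $u$ that it reads. Each is a known affine function of $\sum_{i\in H}\varphi(x_i)+\mathrm{Binomial}(n-t,1/2)$, and the noise is independent for different $\varphi$. By Theorem~\ref{thm:binomial} the two simulated views are $(\eps,\delta_0)$-close. Hence the real views are $(\eps,\delta_0+4(1+e^\eps)\delta_0)$-close, and the second parameter is at most $\delta$. \qed

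\section{A Lower Bound for Any Number of Rounds}

In this section we prove Theorem~\ref{thm:lower}. Fix a protocol that is $(1,\delta)$-differentially private against coalitions of size $t$, and let $s=2t-n=2\eta n$. We first show that a well hidden change to the inputs of $s$ parties cannot affect the output. We then change all the inputs, $s$ parties at a time.

For a product distribution $\mathbf P$ on the inputs, let $\out(\mathbf P)$ be the distribution of the output. For a distribution $P$ on $\calX$ we write $\varphi(P)=\E_{z\sim P}\varphi(z)$.

\subsection{Changing the inputs of $2t-n$ parties}

\begin{lemma}\label{lem:switch}
Let $\mathbf P$ be a product distribution in which the parties of a set $S$, with $|S|\leq s$, have distribution $U$. Let $P'$ be a random distribution such that $\E|\varphi(P')-\varphi(U)|\leq\zeta$ for every $\varphi:\calX\to[0,1]$. Obtain $\mathbf P'$ from $\mathbf P$ by giving all parties of $S$ the distribution $P'$. Then
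$$\E\SD\big(\out(\mathbf P),\out(\mathbf P')\big)\leq2|S|\zeta',\qquad\text{where }\zeta'=\delta+e\zeta/2.$$
\end{lemma}

\begin{proof}
The \emph{cut transcript} of a set $H$ consists of the public information and, for each round, the multiset of messages sent by $H$ and the multiset sent by $\bH$. It is a function of the view of either side. Let $\mathcal T_H(I)$ be its distribution when the parties in $I\subseteq S$ are switched to $P'$.

\medskip\noindent\emph{Switching one party.}
Let $n-t\leq|H|\leq t$ and $i\in S$. Let $\mathcal K(z)$ be the distribution of the cut transcript when $x_i=z$ and the other inputs follow $\mathbf P$. The side that does not contain $i$ has size at most $t$, so all the $\mathcal K(z)$ are $(1,\delta)$-close. Fix $z_0$, and put $\nu=\mathcal K(z_0)$ and $\varphi_\tau(z)=\min\{1,\mathcal K(z)(\tau)/(e\nu(\tau))\}$, with $\varphi_\tau=0$ if $\nu(\tau)=0$. Then $\mathcal K(z)(\tau)$ equals $e\nu(\tau)\varphi_\tau(z)$ plus a nonnegative remainder whose sum over $\tau$ is at most $\delta$. Therefore
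\begin{equation}\label{eq:one}
\E\SD\big(\mathcal T_H(\{i\}),\mathcal T_H(\emptyset)\big)\leq\delta+\frac e2\sum_\tau\nu(\tau)\E|\varphi_\tau(P')-\varphi_\tau(U)|\leq\zeta'.
\end{equation}

\medskip\noindent\emph{Cut and paste.}
The probability of a cut transcript is a product $f(\tau)g(\tau)$ of nonnegative factors, where $f$ depends only on the input distribution of $H$ and $g$ only on that of $\bH$. For two choices on each side we have, pointwise,
$$(f_0-f_1)_+\,g_1\leq(f_0-f_1)_+\,g_0+f_0\,(g_1-g_0)_+.$$
Summing over $\tau$ gives
\begin{equation}\label{eq:paste}
\SD(f_1g_1,f_0g_1)\leq\SD(f_1g_0,f_0g_0)+\SD(f_0g_1,f_0g_0).
\end{equation}

\medskip\noindent\emph{Moving the cut.}
Say that $S=\{1,\dots,|S|\}$. Choose a set $H_0$ of $n-t$ parties outside $S$, and let $H_i=H_0\cup[i]$. Then $n-t\leq|H_i|\leq t$ for $i\leq|S|$. Put $d_i=\SD(\mathcal T_{H_i}([i]),\mathcal T_{H_i}(\emptyset))$, so that $d_0=0$.

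Given the cut transcript of $H_i$, the distribution of the view of $\overline{H_i}$ depends only on the input distribution of $\overline{H_i}$. This view determines the cut transcript of $H_{i+1}$. Using this and then \eqref{eq:paste},
\begin{align*}
\SD\big(\mathcal T_{H_{i+1}}([i+1]),\mathcal T_{H_{i+1}}(\{i+1\})\big)&\leq\SD\big(\mathcal T_{H_i}([i+1]),\mathcal T_{H_i}(\{i+1\})\big)\\
&\leq d_i+\SD\big(\mathcal T_{H_i}(\{i+1\}),\mathcal T_{H_i}(\emptyset)\big).
\end{align*}
The triangle inequality and \eqref{eq:one} give $\E d_{i+1}\leq\E d_i+2\zeta'$. The lemma follows, since the output is computed from the public information.
\end{proof}

\subsection{A chain of subspaces}

Split the parties into $b=\lceil n/s\rceil\leq1/\eta$ blocks of size at most $s$, and let $k=\lfloor d/(2b)\rfloor$. For vectors $\mathbf z=(z_1,\dots,z_{bk})$ in $\calX=\FF_2^{d+1}$, let $W_j$ be the span of $z_1,\dots,z_{jk}$. Write $U_W$ for the uniform distribution on a subspace $W$. Let $\mathbf P_{\mathbf z}$ be the product distribution in which the parties of block $j$ have distribution $U_{W_j}$.

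\begin{lemma}\label{lem:chain}
Let $V$ be a subspace of $\calX$, and let the vectors of $\mathbf z$ be independent and uniform in $V$. Then
$$\E\SD\big(\out(U_V^n),\out(\mathbf P_{\mathbf z})\big)\leq2n\big(\delta+e\,2^{-k/2}\big).$$
\end{lemma}

\begin{proof}
Switch the blocks from $U_V$ to $U_{W_j}$ in the order $j=1,\dots,b$. In step $j$, condition on the vectors that define $W_{j-1}$. For $\varphi:V\to[0,1]$, Fourier expansion over $V$ gives
$$\varphi(U_{W_j})-\varphi(U_V)=\sum_\chi\hat\varphi(\chi)\cdot\one[\chi\text{ is trivial on the $k$ new vectors}],$$
where $\chi$ ranges over the nontrivial characters of $V$ that are trivial on $W_{j-1}$. The indicators are pairwise independent, with mean $2^{-k}$. So the sum has mean $2^{-k}(\varphi(U_{W_{j-1}})-\varphi(U_V))$, and by Parseval's identity its variance is at most $2^{-k}$. Apply Lemma~\ref{lem:switch} with $\zeta=2\cdot2^{-k/2}$, and add over the blocks.
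\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $c\in\FF_2^d$ uniformly, let $V_c=\{(z,\langle c,z\rangle):z\in\FF_2^d\}$, and draw $\mathbf z$ from $V_c$. The projections of its $bk\leq d/2$ vectors to the first $d$ coordinates are linearly independent except with probability $2^{-d/2}$, and in that case their labels are independent uniform bits. So the marginal distribution of $\mathbf z$ is within $2^{-d/2}$ of uniform on $\calX^{bk}$. Applying Lemma~\ref{lem:chain} to $V_c$ and to $\calX$ gives
$$\E_c\SD\big(\out(U_{V_c}^n),\out(U_\calX^n)\big)\leq4n\big(\delta+e\,2^{-k/2}\big)+2^{-d/2}.$$
By Parseval's identity, a fixed hypothesis has error at most $1/4$ with respect to at most four parities. Since $\out(U_\calX^n)$ does not depend on $c$, the left-hand side is at least $3/4-4\cdot2^{-d}$. With $d\geq6$ and $\delta\leq1/(16n)$ we get $4en\,2^{-k/2}\geq5/16$. Finally $k\geq\eta d/2-1$, so $n\geq2^{\eta d/4}/50$.
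\end{proof}

\begin{remark}\label{rem:oneround}
For one-round protocols, Lemma~\ref{lem:switch} holds for all $|S|\leq t$, by a hybrid argument as in~\cite{CU}. For $i\in S$, the public string and the multiset of messages sent by $\overline S\cup\{i\}$ are private in $x_i$ and independent of the other inputs in $S$. So the argument for \eqref{eq:one} applies to each party of $S$ in turn. For $t\geq\lceil n/2\rceil$ we can then take $b=2$, and the proof gives $n=\Omega(2^{d/8})$. Thus, for a small enough constant $\eta$, the protocol of Corollary~\ref{cor:learning} uses exponentially fewer parties than any one-round protocol against the same coalitions.
\end{remark}

\end{document}
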